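# Convex Regularization Attains the Optimal Sparse Regression Rate Under Every Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether convexity of the penalty is a statistical obstacle in sparse linear regression with correlated features. Known lower bounds exclude the Lasso, coordinate-separable penalties and the preconditioned Lasso, but leave general convex penalties open. We show that there is no such obstacle. For every $m\times p$ design matrix there is a seminorm with which penalized least squares has prediction error at most $(2+o(1))\sigma^2k\log(p/k)/m$ on all $k$-sparse signals, simultaneously for all $k$. For every Gaussian covariance there is a seminorm, fixed before the sample is drawn, that recovers any given $k$-sparse predictor exactly from $(2+o(1))k\log(p/k)$ noiseless samples and attains the fast rate under noise. No eigenvalue condition is needed, and in the worst case the constant $2$ is optimal in both results. Both follow from a theorem that assigns a single seminorm to any weighted family of subspaces. The theorem proves existence and does not give a polynomial-time algorithm.

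## 1 Introduction

Convex penalties are commonly regarded as substitutes for sparsity that can be trusted only when the features are weakly correlated. With $m$ samples, $p$ features and noise level $\sigma$, best subset selection predicts a $k$-sparse signal at the *fast rate* $\sigma^2k\log(ep/k)/m$ whatever the design (Birgé and Massart, 2001; Raskutti et al., 2011). So does exponential weighting over supports (Rigollet and Tsybakov, 2011). The corresponding guarantees for the Lasso and SLOPE assume a restricted eigenvalue condition or an isotropic design (Bickel et al., 2009; Su and Candès, 2016; Bellec et al., 2018).

A sequence of lower bounds supports this view. On some designs the Lasso has error of order $m^{-1/2}$ for every value of its tuning parameter (Dalalyan et al., 2017). Zhang et al. (2017) extended this slow rate to a broad class of coordinate-separable penalties. For Gaussian features with a known covariance, one may try to adapt the penalty by a linear change of variables. Kelner et al. (2021, 2022) constructed covariances on which every such preconditioned Lasso needs $p^{\Omega(1)}$ samples, even without noise and at polylogarithmic sparsity. Lower bounds for broad classes of convex penalties are known in proportional asymptotics (Celentano and Montanari, 2022; Tan et al., 2026), but they concern the limiting value of the risk and do not separate rates.

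These results leave open which property is responsible for the failure: convexity, or the particular form of the penalties studied. Consider two learners who know the design, or its covariance. The first searches over all supports. The second must commit to one convex penalty before seeing any label, but may choose it freely. Is there a design on which the second learner needs far more samples than the first?

We show that there is not. Below, $o(1)$ refers to $p/k\to\infty$ and is uniform over designs.

**Theorem 1.1 (Fixed Design, Informal).** *For every design matrix there is a convex penalty with which least squares has prediction error at most $(2+o(1))\sigma^2k\log(p/k)/m$ on every $k$-sparse signal.*

For Gaussian designs, we also determine the number of samples needed for exact recovery, including its leading constant.

**Theorem 1.2 (Gaussian Design, Informal).** *For every covariance there is a convex penalty that recovers any given $k$-sparse predictor from $(2+o(1))k\log(p/k)$ noiseless samples, and that attains the fast rate under noise. For the identity covariance, no convex penalty improves the constant $2$.*

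Thus, to leading order, no covariance is harder for convex regularization than the identity.

The proof starts from the known fact that a convex penalty performs well at a signal if its subdifferential there is close to a typical Gaussian vector. For finitely many signals, choosing the values of the penalty divides space into one cell per signal, and these cells are the subdifferentials. We show that, whatever the values, *some* cell is close to a typical Gaussian vector. The reason is that the cells belonging to some support have large total measure, and the competition among those cells depends on only $k$ coordinates. The Knaster–Kuratowski–Mazurkiewicz (KKM) lemma then gives values for which *all* cells are close. The bound does not depend on the number of signals, so we can pass to the limit.

The paper makes two contributions:

1. It determines what convex penalties can achieve in sparse regression with a worst-case design. In particular, the polynomial lower bounds above cannot be extended to all convex penalties.
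2. It gives a general way to replace model selection over a countable family of subspaces by regularization with one seminorm.

### 1.1 Outline

Section 2 introduces the quantity by which we measure a penalty, and Section 3 states the existence theorem. Section 4 defines the learning rules. Section 5 gives the formal versions of Theorems 1.1 and 1.2. Sections 6–8 contain the proofs, and Section 9 discusses limitations. Quoted results and two technical lemmas are in Appendix A.

### 1.2 Notation

Throughout, $E$ is a finite-dimensional Euclidean space with norm $\|\cdot\|$. For a subspace $V$, we write $P_V$ for the orthogonal projection onto $V$ and $\gamma_V$ for the standard Gaussian measure on $V$. The letter $g$ denotes a standard Gaussian vector in the space at hand. The distance to the empty set is $+\infty$. The subdifferential of a convex function $\Omega:E\to\mathbb R$ is
$$\partial\Omega(t)=\{u\in E:\ \Omega(x)\ge\Omega(t)+\langle u,x-t\rangle\text{ for all }x\in E\}.$$
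A vector is $k$-sparse if it has at most $k$ nonzero entries, and $\|\beta\|_\Sigma=\|\Sigma^{1/2}\beta\|$. For $1\le k\le p$ we put
$$\kappa(k)=2k\Big(1+\sqrt{\log(2ep/k)}\Big)^2 .$$
Then $\kappa(k)\le 8k\log(2ep/k)$, and $\kappa(k)=(2+o(1))k\log(p/k)$ as $p/k\to\infty$.

## 2 Complexity Control by Convex Penalties

For a convex function $\Omega:E\to\mathbb R$ and a point $t\in E$, define
$$\delta(\Omega,t)=\mathbb E\operatorname{dist}^2\big(g,\partial\Omega(t)\big).$$
This quantity acts as an effective number of parameters. It bounds the number of Gaussian measurements needed to recover $t$ by minimizing $\Omega$ (Chandrasekaran et al., 2012; Amelunxen et al., 2014). It also controls the error of denoising (Oymak and Hassibi, 2016) and of noisy regression (Thrampoulidis et al., 2014). Those works analyze a given penalty. Traonmilin et al. (2024) study the choice of a best convex penalty for a low-dimensional model, and prove optimality properties of the $\ell_1$ and nuclear norms. We need a penalty with small $\delta(\Omega,t)$ at every point of a union of subspaces that may meet at arbitrary angles.

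**Remark 2.1.** The obvious candidate is the atomic norm generated by the unit vectors of the subspaces. It fails even for an orthogonal design, where it is the $k$-support norm of Argyriou et al. (2012). Its dual norm is the Euclidean norm of the $k$ entries of largest magnitude. For $k\ge2$, the subdifferential at $e_1$ of $\lambda$ times this norm is therefore the single point $\lambda e_1$, and $\delta=p+\lambda^2$.

## 3 Convex Penalties for Unions of Subspaces

We use the model selection framework of Birgé and Massart (2001).

**Definition 3.1.** A *model family* in $E$ is a finite or countable collection of linear subspaces $V_j$ that together span $E$, with weights $\Delta_j\in[0,\infty)$ satisfying $\sum_je^{-\Delta_j}\le1$. The *complexity* of model $j$ is
$$\kappa_j=2\Big(\sqrt{\dim V_j}+\sqrt{\Delta_j}\Big)^2 .$$

Classical model selection uses a nonconvex penalty to obtain risk of order $\sigma^2(\kappa_j+1)$ on $V_j$. The next theorem, proved in Section 6, provides a convex replacement.

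**Theorem 3.2.** *For every model family in $E$ there is a seminorm $\Omega$ on $E$ such that*
$$\delta(\Omega,t)\le\kappa_j\qquad\text{for every } j \text{ and every } t\in V_j .$$

The bound does not involve the ambient dimension, the angles between the subspaces, or the size of $t$.

**Corollary 3.3.** *For every matrix $W$ with $p$ columns there is a seminorm $\Omega_W$ on the range of $W$ such that $\delta(\Omega_W,W\beta)\le\kappa(k)$ for all $1\le k\le p$ and all $k$-sparse $\beta$.*

*Proof.* For each nonempty $S\subseteq[p]$, let $V_S$ be the span of the columns indexed by $S$, and set $\Delta_S=|S|\log(2ep/|S|)$. Since $\binom pk\le(ep/k)^k$, we have $\sum_Se^{-\Delta_S}\le\sum_{k\ge1}2^{-k}=1$. Apply Theorem 3.2 and use $\dim V_S\le|S|$. ∎

## 4 Convex Penalized Learning Rules

We consider two settings. In both, $X\in\mathbb R^{m\times p}$ is the design matrix and $R$ is a seminorm on $\mathbb R^p$ that does not depend on the labels.

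**Definition 4.1 (Fixed design).** The matrix $X$ is deterministic, and $y=f+\sigma g$ for an arbitrary $f\in\mathbb R^m$ and $\sigma>0$. The learner returns any
$$\hat\beta\in\arg\min_\beta\ \tfrac12\|y-X\beta\|^2+\sigma R(\beta).\tag{1}$$

**Definition 4.2 (Gaussian design).** The rows of $X$ are independent draws from $N(0,\Sigma)$, and $y=X\beta^*+\xi$. The vector $\beta^*$ is arbitrary, and $\xi$ is any noise vector independent of $X$. The learner returns any
$$\hat\beta\in\arg\min_\beta\ \|y-X\beta\|+R(\beta).\tag{2}$$

Rule (2) uses the unsquared loss of Belloni et al. (2011), so it does not need the noise level. Both minima are attained, because each objective is constant along $\ker X\cap\ker R$ and coercive on the orthogonal complement of that subspace.

## 5 Main Results: Optimal Rates Without Design Conditions

The first theorem is an oracle inequality with leading constant one.

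**Theorem 5.1 (Fixed Design).** *For every $X$ there is a seminorm $R_X$, depending only on $X$, for which rule (1) has the following property. For all $f$, $\sigma$, $k$ and all $k$-sparse $\beta$,*
$$\mathbb E\|X\hat\beta-f\|^2\le\|X\beta-f\|^2+\sigma^2\kappa(k).$$
*For each $s>0$, with probability at least $1-e^{-s^2/2}$,*
$$\|X\hat\beta-f\|^2\le\|X\beta-f\|^2+\sigma^2\big(\sqrt{\kappa(k)}+s\big)^2 .$$
*Moreover, the map $y\mapsto X\hat\beta$ is $1$-Lipschitz.*

For $X=I_p$, the minimax risk over $k$-sparse signals, among all estimators, is $(2+o(1))\sigma^2k\log(p/k)$ (Donoho et al., 1992). The constant $2$ therefore cannot be improved. The last assertion of the theorem shows that the discontinuity of subset selection is not needed for its risk guarantee.

**Theorem 5.2 (Gaussian Design).** *For every $\Sigma\succeq0$ there is a seminorm $R_\Sigma$, depending only on $\Sigma$, for which rule (2) has the following property. Fix $\beta^*$, a $k$-sparse $\beta$, $s>0$ and $m\ge2$, and suppose that*
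$$\eta:=\frac{\sqrt{\kappa(k)}+s+1}{\sqrt{m-1}}<1 .$$
*Then with probability at least $1-2e^{-s^2/2}$, every minimizer satisfies*
$$\|\hat\beta-\beta^*\|_\Sigma\le\frac{1+\eta}{1-\eta}\,\|\beta-\beta^*\|_\Sigma+\frac{2\eta}{1-\eta}\cdot\frac{\|\xi\|}{\sqrt{m-1}} .$$

Suppose that $\beta^*$ is $k$-sparse, and take $\beta=\beta^*$. If $\|\xi\|=O(\sigma\sqrt m)$ and $\eta\le1/2$, the excess population risk $\|\hat\beta-\beta^*\|_\Sigma^2$ is $O(\sigma^2(\kappa(k)+s^2)/m)$.

If $\xi=0$ and $\Sigma$ is invertible, the theorem says that $\beta^*$ is the unique minimizer of (2). It is then also the unique interpolant of least penalty. Taking $s=\kappa(k)^{1/4}$ shows that $(2+o(1))k\log(p/k)$ samples suffice for this with probability $1-o(1)$. The next theorem gives the matching lower bound, which for the $\ell_1$ norm is classical (Donoho and Tanner, 2009).

**Theorem 5.3 (Optimality of the Sample Size).** *For each $\varepsilon\in(0,1)$ there is an $L_0$ with the following property. Let $\Sigma=I_p$, $\log(p/k)\ge L_0$ and $m\le(2-\varepsilon)k\log(p/k)$. For every convex $R:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ there is a $k$-sparse $\beta^*$ such that, with probability at least $1-\varepsilon$, some $\beta'\ne\beta^*$ satisfies $X\beta'=X\beta^*$ and $R(\beta')\le R(\beta^*)$.*

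**Remark 5.4 (Knowledge of the covariance).** Some dependence on $\Sigma$ is needed. Fix a norm, let $m<p$, and take $\beta^*=e_1$ and $\Sigma=\operatorname{diag}(\rho^2,1,\dots,1)$. The other columns interpolate the labels with coefficients of order $\rho$, so this norm fails as $\rho\to0$.

A rough approximation of $\Sigma$ is enough, however. Suppose $0\prec\Sigma\preceq\Sigma'\preceq C\Sigma$ and we use $R=R_{\Sigma'}$. The proof of Theorem 5.2 needs only a bound on
$$\mathbb E\min_{u\in\partial R(\beta)}\|\Sigma^{1/2}g-u\|^2_{\Sigma^{-1}} .$$
By $\Sigma^{-1}\preceq C\Sigma'^{-1}$ and Jensen's inequality, this is at most $C$ times the same expression with $\Sigma'$ in place of $\Sigma$. The theorem therefore holds with $C\kappa(k)$ in place of $\kappa(k)$.

**Remark 5.5 (Other structures).** The proofs in Section 7 apply to any model family. For example, let $T\subseteq E$ be a cone whose unit vectors have a $2^{-l}$-net of size $N_l$ for each $l\ge1$. Take the lines through the net points, with weights $\log N_l+l$, together with $E$ itself, with weight $1$. By Theorem 3.2 and Lemma 7.2, a single seminorm recovers any given element of $T$ to relative error $3\cdot2^{-l}$ from $O(\log N_l+l+s^2)$ Gaussian measurements, for every $l$.

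For $n\times n$ rank-one matrices with $k$ nonzero rows and columns, this gives relative error $\varepsilon$ from $O(k\log(en/(k\varepsilon)))$ measurements. By comparison, exact recovery by combining the $\ell_1$ and nuclear norms needs order $\min(k^2,n)$ measurements (Oymak et al., 2015).

## 6 Proof of Existence of the Penalty

We first treat finitely many signals and then pass to the limit.

### 6.1 Finitely many signals

The cells in the next lemma form a power diagram. Such cells can be given prescribed measures (Aurenhammer et al., 1998), but using only their measures would cost the logarithm of the number of signals. We instead apply the KKM lemma directly to the property we need, in the way that it is used to find equilibrium prices (Gale, 1984).

**Lemma 6.1.** *Let $t_1,\dots,t_M$ be distinct points with $t_i\in V_{j(i)}$. There are $h_1,\dots,h_M\in\mathbb R$ such that the sets*
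$$C_i=\{u\in E:\ h_l\ge h_i+\langle u,t_l-t_i\rangle\text{ for all }l\le M\}$$
*satisfy $\mathbb E\operatorname{dist}^2(g,C_i)\le\kappa_{j(i)}$ for every $i$.*

*Proof.* For $q$ in the probability simplex of $\mathbb R^M$, define
$$C_i(q)=\big\{u\in E:\ q_ie^{\langle u,t_i\rangle}\ge q_le^{\langle u,t_l\rangle}\text{ for all }l\le M\big\},$$
$$A_i=\big\{q:\ \mathbb E\operatorname{dist}^2(g,C_i(q))\le\kappa_{j(i)}\big\}.$$
The cells $C_i(q)$ are closed and cover $E$, and $C_i(q)$ is empty when $q_i=0$. The inequalities defining $C_i(q)$ are jointly continuous in $(q,u)$, so Lemma A.1 shows that each $A_i$ is closed.

We claim that every $q$ lies in some $A_i$ with $q_i>0$. Let
$$B_j=\bigcup_{i:\,j(i)=j}C_i(q).$$
Since $\sum_j\gamma_E(B_j)\ge1\ge\sum_je^{-\Delta_j}$, some $j$ has $\gamma_E(B_j)\ge e^{-\Delta_j}$. Fix this $j$, write $V=V_j$, and let $I=\{i: j(i)=j,\ q_i>0\}$. The set $I$ is nonempty because $B_j$ is.

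For $i\in I$ we have $t_i\in V$, so the score $q_ie^{\langle u,t_i\rangle}$ depends on $u$ only through $z=P_Vu$. The points $t_i$ are distinct, so two such scores agree only on a hyperplane of $V$. Hence, for $\gamma_V$-almost every $z$, a unique index $i(z)\in I$ has the largest score within $I$.

Now take $u\in B_j$ with $P_Vu=z$. It lies in some $C_i(q)$ with $i\in I$. That index has the largest score overall, and hence within $I$, so $i=i(z)$. We conclude that
$$B_j\cap(z+V^\perp)\subseteq C_{i(z)}(q)\qquad\text{for }\gamma_V\text{-almost every }z.\tag{3}$$
By Lemma A.2, there is a set of $z$ of positive $\gamma_V$-measure on which
$$\mathbb E\operatorname{dist}^2\big(g,B_j\cap(z+V^\perp)\big)\le\kappa_j .$$
Choose such a $z$ for which (3) also holds. Then $q\in A_{i(z)}$ and $q_{i(z)}>0$, which proves the claim.

The KKM lemma (Fact 1) now gives a point $q\in\bigcap_iA_i$. All of its cells are nonempty, so all $q_i$ are positive. With $h_i=-\log q_i$ we have $C_i=C_i(q)$. ∎

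### 6.2 Proof of Theorem 3.2

*Proof.* We may assume $E\ne\{0\}$. Choose distinct points $t_1=0,t_2,t_3,\dots$ in $\bigcup_jV_j$ that include a dense subset of each $V_j$. Let $j(i)$ minimize $\kappa_j$ among the models containing $t_i$. The minimum exists because only finitely many weights lie below any given bound.

**Step 1: countably many signals.** Apply Lemma 6.1 to $t_1,\dots,t_M$, obtaining values $h_i^M$ and cells $C_i^M$. Subtracting a constant leaves the cells unchanged, so assume $h_1^M=0$.

The cells are closed and convex. By Jensen's inequality, $\operatorname{dist}^2(0,C_i^M)\le\kappa_{j(i)}$, so there is $u_i\in C_i^M$ with $\|u_i\|\le\sqrt{\kappa_{j(i)}}$. The inequalities defining $C_1^M$ and $C_i^M$ give
$$\langle u_1,t_i\rangle\le h_i^M\le\langle u_i,t_i\rangle .$$
Thus $h_i^M$ is bounded in $M$ for each $i$. Along a diagonal subsequence, $h_i^M\to h_i$ for every $i$. Define
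$$C_i=\{u\in E:\ h_l\ge h_i+\langle u,t_l-t_i\rangle\text{ for all }l\ge1\}.$$
Along this subsequence, every limit point of vectors $u^M\in C_i^M$ lies in $C_i$. Lemma A.1 gives $\mathbb E\operatorname{dist}^2(g,C_i)\le\kappa_{j(i)}$. In particular, $C_i$ is nonempty.

**Step 2: a convex function.** Set
$$\Phi(x)=\sup_{i\ge1}\ \sup_{u\in C_i}\ \big(h_i+\langle u,x-t_i\rangle\big).$$
Each affine function in this supremum is at most $h_l$ at $t_l$, with equality when $i=l$. Hence $\Phi(t_l)=h_l$ and $C_l\subseteq\partial\Phi(t_l)$.

The function $\Phi$ is convex and is finite on the convex hull of the points $t_l$. This hull is dense in $E$, because the models span $E$. A dense convex subset of a finite-dimensional space is the whole space. So $\Phi$ is finite everywhere, and therefore continuous.

Given $t\in V_j$, choose points $t_{i_n}\in V_j$ converging to $t$. By the choice of labels, $\kappa_{j(i_n)}\le\kappa_j$. By continuity, any limit of subgradients at the points $t_{i_n}$ is a subgradient at $t$. Lemma A.1 yields
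$$\delta(\Phi,t)\le\kappa_j\qquad\text{for all } j\text{ and all }t\in V_j.\tag{4}$$

**Step 3: homogeneity.** For $r>0$, let $\Phi_r(x)=\Phi(rx)/r$. Then $\partial\Phi_r(t)=\partial\Phi(rt)$, and $rt\in V_j$ whenever $t\in V_j$. So $\Phi_r$ also satisfies (4).

Since $\Phi(0)=0$, the functions $\Phi_r$ converge pointwise as $r\downarrow0$ to the directional derivative $\Psi$ of $\Phi$ at $0$. This function is finite and sublinear. By pointwise convergence, any limit of subgradients of $\Phi_r$ at $t$ lies in $\partial\Psi(t)$. Lemma A.1 shows that $\Psi$ satisfies (4).

**Step 4: symmetry.** The function $\Omega(x)=\frac12(\Psi(x)+\Psi(-x))$ is even and sublinear, so it is a seminorm. Its subdifferential at $t$ contains $\frac12\partial\Psi(t)-\frac12\partial\Psi(-t)$. By convexity of the squared norm,
$$\operatorname{dist}^2(g,\partial\Omega(t))\le\tfrac12\operatorname{dist}^2(g,\partial\Psi(t))+\tfrac12\operatorname{dist}^2(-g,\partial\Psi(-t)).$$
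For $t\in V_j$, taking expectations gives $\delta(\Omega,t)\le\kappa_j$. ∎

## 7 Proof of the Learning Guarantees

It remains to convert bounds on $\delta$ into error bounds. The two lemmas below follow the methods of Oymak and Hassibi (2016) and Thrampoulidis et al. (2014), respectively. We prove them in a form that allows the target to lie outside every model.

### 7.1 Proof of Theorem 5.1

**Lemma 7.1.** *Let $E\subseteq\mathbb R^m$ be a subspace, $\Omega$ a seminorm on $E$, and $y=f+\sigma g$. Let $\hat t$ minimize $\frac12\|y-x\|^2+\sigma\Omega(x)$ over $x\in E$. Then for every $t\in E$,*
$$\|\hat t-f\|^2\le\|t-f\|^2+\sigma^2\operatorname{dist}^2(P_Eg,\partial\Omega(t)).$$

*Proof.* Optimality gives $P_Ey-\hat t\in\sigma\partial\Omega(\hat t)$. For $u\in\partial\Omega(t)$, monotonicity of the subdifferential gives $\langle P_Ey-\hat t-\sigma u,\hat t-t\rangle\ge0$. Since $\hat t-t\in E$, this reads
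$$\langle\hat t-f,\hat t-t\rangle\le\sigma\langle P_Eg-u,\hat t-t\rangle .$$
Therefore
$$\begin{aligned}\|\hat t-f\|^2-\|t-f\|^2&=2\langle\hat t-f,\hat t-t\rangle-\|\hat t-t\|^2\\&\le2\sigma\langle P_Eg-u,\hat t-t\rangle-\|\hat t-t\|^2\ \le\ \sigma^2\|P_Eg-u\|^2 .\end{aligned}$$
Minimize over $u$. ∎

To prove Theorem 5.1, let $E$ be the range of $X$, take $\Omega_X$ from Corollary 3.3, and set $R_X(\beta)=\Omega_X(X\beta)$. Then $X\hat\beta=\hat t$. The vector $P_Eg$ is standard Gaussian in $E$, so Lemma 7.1 with $t=X\beta$ gives the bound in expectation.

The distance in that lemma is a $1$-Lipschitz function of $g$ with mean at most $\sqrt{\kappa(k)}$. Fact 3 gives the bound in probability. Finally, $y\mapsto\hat t$ is an orthogonal projection followed by a proximal map, and both are $1$-Lipschitz. ∎

### 7.2 Proof of Theorem 5.2

**Lemma 7.2.** *Let $A:E\to\mathbb R^m$ be a standard Gaussian matrix and let $y=At^*+\xi$, with $\xi$ independent of $A$. Let $\Omega$ be a seminorm and let $t$ satisfy $\delta(\Omega,t)\le\kappa$. Suppose $s>0$ and $\eta=(\sqrt\kappa+s+1)/\sqrt{m-1}<1$. With probability at least $1-2e^{-s^2/2}$, every minimizer $\hat t$ of $\|y-Ax\|+\Omega(x)$ satisfies*
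$$\|\hat t-t^*\|\le\ell_0:=\frac{(1+\eta)\|t-t^*\|+2\eta\|\xi\|/\sqrt{m-1}}{1-\eta}.$$

*Proof.* Assume $E\neq\{0\}$ and condition on $\xi$. Write $\zeta=\|\xi\|$, $d=t^*-t$, $b=\|d\|$ and $n=m-1$. Let
$$F(x)=\|y-Ax\|+\Omega(x)-\Omega(t).$$
Fix $\ell>\ell_0$, so that $\ell>b$. We compare $F(t)$ with the minimum of $F$ on the sphere of radius $\ell$ about $t^*$, which is
$$Z=\min_{\|v\|=\ell}\ \max_{\|w\|=1}\ \big[\langle w,Av-\xi\rangle+\Omega(t^*+v)-\Omega(t)\big].$$
By Gordon's inequality (Fact 4), with $g'$ standard Gaussian in $\mathbb R^m$,
$$\mathbb EZ\ge\mathbb E\|\ell g'-\xi\|+\mathbb E\min_{\|v\|=\ell}\big[\Omega(t^*+v)-\Omega(t)-\langle g,v\rangle\big].$$

The variable $\|\ell g'-\xi\|$ has second moment $\zeta^2+m\ell^2$ and variance at most $\ell^2$, by Fact 3. So the first term is at least $\sqrt{\zeta^2+n\ell^2}$.

For the second term, let $u$ be the point of $\partial\Omega(t)$ nearest to $g$. The bracket is at least
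$$\langle u-g,v+d\rangle+\langle g,d\rangle\ \ge\ -(\ell+b)\operatorname{dist}(g,\partial\Omega(t))+\langle g,d\rangle .$$
The right side does not depend on $v$, and its mean is at least $-(\ell+b)\sqrt\kappa$.

The variable $Z$ is an $\ell$-Lipschitz function of $A$. The variable $F(t)=\|\xi+Ad\|$ is $b$-Lipschitz in $A$, with mean at most $\sqrt{\zeta^2+mb^2}\le\sqrt{\zeta^2+nb^2}+b$. Applying Fact 3 to both, we find that with probability at least $1-2e^{-s^2/2}$,
$$\begin{aligned}Z-F(t)&\ge\sqrt{\zeta^2+n\ell^2}-\sqrt{\zeta^2+nb^2}-(\ell+b)(\sqrt\kappa+s+1)\\&\ge(\ell+b)\left[\frac{n(\ell-b)}{2\zeta+\sqrt n\,(\ell+b)}-\eta\sqrt n\right].\end{aligned}$$
The last bracket is positive exactly when $\ell>\ell_0$.

On this event, $F$ exceeds $F(t)$ everywhere on the sphere, and $t$ lies strictly inside the sphere. By convexity, every minimizer of $F$ lies inside it too. The events that all minimizers lie within distance $\ell$ of $t^*$ decrease as $\ell\downarrow\ell_0$, so the same probability bound holds at $\ell_0$. ∎

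To prove Theorem 5.2, apply Corollary 3.3 with $W=\Sigma^{1/2}$ and set $R_\Sigma(\beta)=\Omega_W(W\beta)$. We can write $X=AW$, where $A$ is a standard Gaussian matrix on the range of $W$. Apply Lemma 7.2 with $t=W\beta$, $t^*=W\beta^*$ and $\kappa=\kappa(k)$. ∎

## 8 Proof of Optimality of the Sample Size

We choose the most expensive indicator vector as the target and construct a second interpolant that costs no more. The construction uses the fact that a Gaussian polytope contains a large ball, which goes back to Gluskin (1988). We derive the version we need.

*Proof of Theorem 5.3.* Choose $S$ to maximize $R(\mathbf 1_S)$ among sets of size $k$, and let $\beta^*=\mathbf 1_S$. The polytope
$$H=\Big\{\beta\in[0,1]^p:\ \sum_i\beta_i=k\Big\}$$
is the convex hull of the indicators of sets of size $k$. Hence $R\le R(\beta^*)$ on $H$.

Let $a_1,\dots,a_p$ be the columns of $X$, which are independent standard Gaussian vectors in $\mathbb R^m$. Put
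$$L=\log(p/k),\qquad\tau=\sqrt{(2-\varepsilon/2)L},\qquad\bar a=\frac1k\sum_{i\in S}a_i .$$
The variable $k\|\bar a\|^2$ has mean $m\le(2-\varepsilon)kL$ and variance $2m\le4kL$. By Chebyshev's inequality, $\|\bar a\|\le\tau$ except with probability at most $16/(\varepsilon^2L)$.

For large $L$, each halfspace $\{x:\langle w,x\rangle\ge\tau\}$ with $\|w\|=1$ has Gaussian measure at least $\alpha=e^{-(1-\varepsilon/8)L}$. Since $m+1\le3kL$, for large $L$ we also have
$$\frac{C}{\alpha}\Big((m+1)\log\frac1\alpha+L\Big)\le Ce^{(1-\varepsilon/8)L}(3kL^2+L)\le k(e^L-1)=p-k,$$
where $C$ is the constant in Fact 5. By that fact, except with probability $e^{-L}$, every such halfspace contains some $a_i$ with $i\notin S$. The convex hull of these columns then contains the ball of radius $\tau$ about the origin.

If $L_0$ is large enough, both events hold with probability at least $1-\varepsilon$. In that case $\bar a=\sum_{i\notin S}\lambda_ia_i$ for some probability vector $\lambda$. Define
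$$\beta'=\Big(1-\frac1k\Big)\mathbf 1_S+\sum_{i\notin S}\lambda_ie_i .$$
Then $\beta'\in H$, $\beta'\ne\beta^*$, and $X\beta'=(k-1)\bar a+\bar a=X\beta^*$. ∎

## 9 Conclusion

A convex penalty adapted to the design attains the worst-case prediction rate of best subset selection. Under any Gaussian covariance, a convex penalty also achieves exact recovery with the number of samples that the $\ell_1$ norm needs for independent features, to leading order. The known polynomial lower bounds therefore depend on the restrictions that they place on the penalty.

The main limitation is computational. Our seminorm comes from a fixed-point argument and a limit, and we know no efficient way to evaluate it. The results are thus compatible with the conditional hardness results of Zhang et al. (2014). In addition, Theorem 5.2 holds with high probability for each signal, and we do not know whether a comparable number of samples lets one penalty recover all sparse signals at once. It also remains open whether the dependence on $\log(1/\varepsilon)$ in Remark 5.5 can be removed for algebraic models such as low-rank tensors.

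## Appendix A: Technical Lemmas and Proofs

### A.1 Results quoted from the literature

**Fact 1** (Knaster et al., 1929). Let $A_1,\dots,A_M$ be closed subsets of the probability simplex of $\mathbb R^M$. If every point $q$ of the simplex lies in some $A_i$ with $q_i>0$, then $\bigcap_iA_i\ne\emptyset$.

**Fact 2** (Talagrand, 1996). Every probability measure $\nu$ on a Euclidean space $V$ satisfies $W_2^2(\nu,\gamma_V)\le2\,\mathrm{KL}(\nu\,\|\,\gamma_V)$. Here $W_2^2$ is the infimum of $\mathbb E\|z-g\|^2$ over couplings of $z\sim\nu$ and $g\sim\gamma_V$.

**Fact 3** (Gaussian concentration; see Boucheron et al., 2013). If $\phi$ is $\ell$-Lipschitz, then $\operatorname{Var}\phi(g)\le\ell^2$. For $s>0$, each of the events $\phi(g)>\mathbb E\phi(g)+s\ell$ and $\phi(g)<\mathbb E\phi(g)-s\ell$ has probability at most $e^{-s^2/2}$.

**Fact 4** (Gordon, 1988). Let $A:E\to\mathbb R^m$, $g\in E$ and $g'\in\mathbb R^m$ be independent and standard Gaussian. For $\ell>0$ and continuous $c$,
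$$\mathbb E\min_{\|v\|=\ell}\max_{\|w\|=1}\big[\langle w,Av\rangle+c(v,w)\big]\ \ge\ \mathbb E\min_{\|v\|=\ell}\max_{\|w\|=1}\big[\ell\langle g',w\rangle-\langle g,v\rangle+c(v,w)\big].$$
Gordon's comparison gives stochastic domination after an independent $N(0,\ell^2)$ variable is added on the left. The displayed form follows by taking expectations.

**Fact 5** (the $\varepsilon$-net theorem for halfspaces; Blumer et al., 1989). There is an absolute constant $C$ with the following property. Let $\alpha,\rho\in(0,1/2)$, and draw at least $\frac C\alpha\big((m+1)\log\frac1\alpha+\log\frac1\rho\big)$ independent points from a distribution on $\mathbb R^m$. With probability at least $1-\rho$, every closed halfspace of measure at least $\alpha$ contains one of the points.

### A.2 Limits of sets

**Lemma A.1.** *Let $C,C^1,C^2,\dots$ be closed subsets of $E$, possibly empty. Suppose that $u\in C$ whenever $u^n\in C^n$ converges to $u$ along a subsequence. Then*
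$$\mathbb E\operatorname{dist}^2(g,C)\le\liminf_n\mathbb E\operatorname{dist}^2(g,C^n).$$

*Proof.* Fix $x$ for which $r=\liminf_n\operatorname{dist}(x,C^n)$ is finite. Along a subsequence attaining this limit, choose points of $C^n$ nearest to $x$. They are bounded, so they have a limit point. That point lies in $C$ and is at distance $r$ from $x$. Thus $\operatorname{dist}(x,C)\le\liminf_n\operatorname{dist}(x,C^n)$ for every $x$. Apply Fatou's lemma. ∎

### A.3 A large set has a slice close to the Gaussian

**Lemma A.2.** *Let $V\subseteq E$ be a subspace of dimension $D$, and let $B\subseteq E$ be closed with $\gamma_E(B)\ge e^{-\Delta}$. Then*
$$\mathbb E\operatorname{dist}^2\big(g,B\cap(z+V^\perp)\big)\le2\big(\sqrt D+\sqrt\Delta\big)^2$$
*for all $z$ in a subset of $V$ of positive $\gamma_V$-measure.*

*Proof.* For $z\in V$, let $B_z=\{w\in V^\perp:z+w\in B\}$ and $a(z)=\gamma_{V^\perp}(B_z)$.

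Suppose $a(z)>0$. The measure $\gamma_{V^\perp}$ conditioned on $B_z$ has relative entropy $\log(1/a(z))$ with respect to $\gamma_{V^\perp}$. Fact 2 therefore gives $\mathbb E\operatorname{dist}^2(P_{V^\perp}g,B_z)\le2\log(1/a(z))$. Adding $\mathbb E\|P_Vg-z\|^2=D+\|z\|^2$, we obtain
$$\mathbb E\operatorname{dist}^2(g,z+B_z)\le D+\|z\|^2+2\log\frac1{a(z)}.\tag{5}$$

Let $\theta=\gamma_E(B)=\int a\,d\gamma_V$. Let $\nu$ be the probability measure with density $a/\theta$ with respect to $\gamma_V$, and put $K=\mathrm{KL}(\nu\,\|\,\gamma_V)$. Since $a\le1$, we have $0\le K\le\log(1/\theta)\le\Delta$. By the definition of $K$,
$$\int\log\frac1a\,d\nu=\log\frac1\theta-K\le\Delta-K .$$
Fact 2, now applied in $V$, and the triangle inequality give
$$\int\|z\|^2\,d\nu\le\big(\sqrt D+\sqrt{2K}\big)^2 .$$
The $\nu$-average of the right side of (5) is therefore at most
$$D+\big(\sqrt D+\sqrt{2K}\big)^2+2(\Delta-K)=2D+2\Delta+2\sqrt{2DK}\le2\big(\sqrt D+\sqrt\Delta\big)^2 .$$
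Hence the stated bound holds on a set of positive $\nu$-measure. Since $\nu$ is absolutely continuous with respect to $\gamma_V$, this set also has positive $\gamma_V$-measure. ∎
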